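# Horizon-Free Compression of High Dimensional Gaussian Vectors with Exponentially Small Excess Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sequential compression of *i.i.d.* $k$-variate Gaussian vectors with identity covariance, whose mean is known only to lie in a ball of radius $\sqrt R$. Santhanam and Bakshi gave a horizon-free compressor whose redundancy on $n$ samples has the optimal order when $k=\Theta(n)$. We show that one horizon-free compressor comes exponentially close to the exact minimax redundancy at all such lengths, and stays within a constant of it at every other length. We find the exponent explicitly and prove that no sequential compressor improves it. For fixed $R$, the cost of not knowing the horizon vanishes if and only if the horizons in question are $o(k^2)$. For every $k$ and $R$, this cost is at most one nat.**

## I. Introduction

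This paper determines how closely a compressor that does not know the sample size can match the best one that does, for high dimensional Gaussian data. The samples $X_1,X_2,\ldots$ are *i.i.d.* $\mathcal N(\mu,I)$ in $\mathbb R^k$, with $\|\mu\|^2\le R$. A compressor is a density on the samples, and its redundancy is its worst KL divergence from the source.

Santhanam and Bakshi [1, Theorem 2] combined James-Stein shrinkage, a covering of the ball and a mixture over horizons. For a parameter $r>0$, they bound the redundancy of the resulting sequential compressor at every length $n$ by
$$\frac k2\log\frac{r+1}{r+\frac1n}+\frac{r}{r+\frac1n}\log n+\frac k2\log\frac{2Rrn}{k}+\mathcal O(\log n).\tag{1}$$
When $k=\Theta(n)$ this has the right order, but it exceeds the minimax redundancy by $\Theta(n)$.

Sharper results are available elsewhere. The Bayes mixture with a Gaussian prior has redundancy $\frac k2\log(1+nR/k)$, which is optimal to first order in this regime; see [2], [3] for related results on Gaussian priors. Mourtada [4] characterizes the redundancy of arbitrary sets of means up to constant factors.

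At a fixed horizon, the minimax redundancy is the capacity of the amplitude constrained vector Gaussian channel [5], [6], [7], [8]. The closest result to ours is due to Dytso, Al, Poor and Shamai [7]. They show that the uniform prior on the boundary sphere is exactly optimal up to an amplitude $\sqrt{nR}$ of about $1.861\sqrt k$, for large $k$. Beyond that point the sphere mixture loses $\Theta(n)$ nats, and the loss of the Gaussian mixture is bounded away from zero.

In fixed dimension, the Jeffreys prior is asymptotically least favorable [9]. However, for multinomial sources, no horizon-free scheme is asymptotically minimax for worst case regret [10].

We construct a single sequential compressor that is exactly minimax for $nR/k$ below the threshold of [7], up to an arbitrarily small margin. Beyond the threshold it loses about $e^{-k\mathcal E(nR/k)}$ nats, for an explicit function $\mathcal E$. A converse shows that $\mathcal E$ is the best possible exponent.

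Our compressor is not an estimation based scheme in the sense of [1]. It predicts with the sphere mixture until a sequential test rejects it. The idea of switching between Bayesian predictors appears in [11]. Here the switch occurs at a stopping time whose threshold is determined by $\mathcal E$.

Section II states the results, Section III constructs the compressors, and Section IV proves the converse.

## II. Problem Setup and Main Results

Logarithms are natural. Let $B=B(\mathbf 0,\sqrt R)\subset\mathbb R^k$ and $p_\mu=\mathcal N(\mu,I)$. As in [1], put
$$R_n(\mu,q)=\mathbb E_\mu\log\frac{p_\mu(X_1,\ldots,X_n)}{q(X_1,\ldots,X_n)},\qquad R_n(B,q)=\sup_{\mu\in B}R_n(\mu,q),$$
and $R_n(B)=\inf_qR_n(B,q)$. A *sequential* compressor is a consistent family of densities, one for each length. Its *excess redundancy* is
$$\Delta_n(q)=R_n(B,q)-R_n(B)\ge0.$$

### A. The exponent

For $s>0$ and $-1<t\le s$, let
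$$c(s,t)=\frac12\log\frac{1+s}{1+t},\qquad \Psi(s,t)=\int_{1+t}^{1+s}\Big(\frac{s}{1+\sqrt{1+4sv}}-\frac12\Big)dv.$$

*Proposition 1:* For $s\ge3$, the function $\Psi(s,\cdot)$ has a unique zero $t_*(s)$ in $(-1,s)$. Define
$$\mathcal E(s)=c(s,t_*(s)).$$
As functions of $\sigma=1/s$, both $\mathcal E$ and $s-t_*$ extend smoothly to $[0,1/3]$. On this interval $d\mathcal E/d\sigma>0$ and $s-t_*>0$. Moreover $\mathcal E(s)\sim2/s$ as $s\to\infty$, and $t_*$ is strictly increasing in $s$, with a unique zero $s_0>3$.

**Proof** A linear change of variable gives
$$\Psi(s,t)=\frac{s-t}2\big(H(1/s,c(s,t))-1\big),\tag{2}$$
where
$$H(\sigma,x)=\int_0^1\frac{2\,dr}{\sigma+\sqrt{\sigma^2+4(1+\sigma)(1-r+re^{-2x})}}.$$
The function $H$ is smooth on $[0,\infty)^2$, with $\partial_\sigma H<0<\partial_xH$. Also $H(\sigma,0)=1/(1+\sigma)$ and $\partial_xH(0,0)=1/2$.

With $p=(1+\sqrt{1+4sv})/2$, the integrand of $\Psi$ has antiderivative $p-\frac12\log p-\frac v2$. Hence $\Psi(3,-1^+)=1-\log2>0$ and $\Psi(3,0)=-0.078\ldots<0$. So $H(1/3,x)=1$ has a root, and $t_*(3)<0$.

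By monotonicity, $H(\sigma,x)=1$ has a unique root $x=\mathcal E$ for every $\sigma\in[0,1/3]$. By the implicit function theorem, the root is smooth with positive derivative, and has value $0$ and derivative $2$ at $\sigma=0$. The remaining claims follow from $1+t_*=(1+s)e^{-2\mathcal E}$ and $s-t_*=(1+\sigma)(1-e^{-2\mathcal E})/\sigma$. □

Numerically, $s_0\approx3.463\approx1.861^2$, in agreement with [7], and $\mathcal E(s_0)\approx0.748$. We often use that $(1+s)\mathcal E(s)$ and $s-t_*(s)$ lie between positive constants for $s\ge3$.

### B. Main results

Let $q_U$ be the Bayes mixture under the uniform prior on $B$. Our first result has no restriction on the parameters.

*Theorem 1:* For all $k,n\ge1$ and $R>0$,
$$\Delta_n(q_U)\le\min\Big\{1,\ \log\Big(1+\frac{nR}{k(k+2)}\Big)\Big\}.\qquad\square$$

This already reduces the excess to $\mathcal O(1/n)$ when $k=\Theta(n)$. Our main theorem makes it exponentially small.

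*Theorem 2:* For every $\epsilon\in(0,s_0-3)$ there is a constant $K$, depending only on $\epsilon$, with the following property. For all $k\ge K$ and $R>0$, there is a sequential compressor $q$ such that for all $n\ge1$, with $s=nR/k$,
$$\Delta_n(q)\le\begin{cases}0,&s\le s_0-\epsilon,\\ K\exp\big(-(1-\epsilon)k\,\mathcal E(s)\big),&s>s_0-\epsilon.\end{cases}\qquad\square$$

The exponent cannot be improved, even if the horizon is known to within any fixed relative error.

*Theorem 3:* Fix $s_1>s_0$ and $\delta\in(0,1)$. Let $k,R,N$ vary so that $N\to\infty$, while $s=NR/k$ satisfies $s\ge s_1$ and $s/k\to0$. Then
$$\inf_q\ \max_{(1-\delta)N\le n\le N}\Delta_n(q)\ \ge\ \exp\big(-(1+o(1))k\,\mathcal E(s)\big),$$
where the infimum is over all sequential compressors. □

Write $\Delta_N^*=\inf_q\max_{n\le N}\Delta_n(q)$ for the cost of serving all horizons up to $N$. By Theorem 1, $\Delta_N^*\le1$.

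*Corollary 1:* Fix $R$ and let $k\to\infty$, with $N=N(k)$.

1. If $NR/k\to s\in(s_0,\infty)$, then $-\frac1k\log\Delta^*_N\to\mathcal E(s)$.
2. If $N/k\to\infty$ and $N=o(k^2)$, then $-\log\Delta_N^*\sim2k^2/(NR)$.
3. $\Delta_N^*\to0$ if and only if $N=o(k^2)$.

**Proof** Since $\mathcal E$ is decreasing, the first two claims follow from Theorems 2 and 3. Theorem 1 gives sufficiency in the third. For necessity, suppose that along a subsequence $\Delta_N^*\to0$ while $N/k^2$ is bounded away from zero. Choose $N'\le N$ with $N'/k\to\infty$, and with $k^2/N'\to\infty$ so slowly that $e^{-3k^2/(N'R)}>\Delta_N^*$. The second claim then gives $\Delta^*_{N'}>\Delta^*_N$ eventually, a contradiction. □

### C. Reduction to one observation

The statistic $Y=n^{-1/2}\sum_{i\le n}X_i$ is sufficient. It has law $P_\theta=\mathcal N(\theta,I)$, where $\theta=\sqrt n\mu$. We write $Y=\theta+Z$ and
$$s=\frac{nR}k,\qquad t=\frac{\|\theta\|^2}k\in[0,s],\qquad\lambda=\frac k{1+s}.$$

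Let $Q_s$ be the law of $Y$ when $\theta$ is uniform on the sphere of radius $\sqrt{ks}$. Let $U_s$ be its law when $\theta$ is uniform on the ball of that radius. The corresponding mutual informations are $I_S(s)$ and $I_U(s)$. For every rotation invariant law $Q$,
$$D(P_\theta\|Q)=I_S(t)+D(Q_t\|Q).\tag{3}$$
Coupling the directions of the two means and using convexity of divergence gives
$$D(Q_t\|Q_s)\le\frac k2(\sqrt s-\sqrt t)^2\le\frac{k(s-t)^2}{2s}.\tag{4}$$

We use the redundancy-capacity theorem [12], [13] in the following form. The value $R_n(B)$ is the maximum of $I(\theta;Y)$ over priors on the ball. If $Q^*$ is the output law of a maximizer, then $D(P_\theta\|Q^*)\le R_n(B)$ throughout the ball. By concavity, the maximizer can be taken rotation invariant. In particular, $I_S(s)$ and $I_U(s)$ are both at most $R_n(B)$.

## III. Compressors based on balls and spheres

The construction has three steps.

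- We show that the uniform prior on a ball is within one nat of optimal for that ball. This proves Theorem 1.
- We show that the sphere mixture meets the minimax value for all means whose $t$ is somewhat above $t_*(s)$.
- We use a sequential test to hand the remaining means to smaller balls. This proves Theorem 2.

### A. The uniform prior on a ball

*Lemma 4:* For $\|\theta\|^2\le ks$,
$$D(P_\theta\|U_s)\le\min\Big\{I_U(s)+1,\ I_S(s)+\log\Big(1+\frac s{k+2}\Big)\Big\}.\tag{5}$$
Further, there are constants $\kappa_k\to1$ such that for $0\le t\le s$,
$$I_S(s)-I_S(t)\le k\,c(s,t),\qquad I_U(s)-I_U(t)\ge\kappa_k\,k\,c(s,t).\tag{6}$$

**Proof** The density $g_s$ of $U_s$ is a convolution of log-concave densities, and so is log-concave. Thus $d(\theta)=D(P_\theta\|U_s)$ is convex and rotation invariant. Its maximum $d_{\max}$ on the ball is therefore its value on the boundary.

Let $\theta$ be uniform on the ball. By the divergence theorem, the boundary average of a smooth function $\phi$ equals
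$$\mathbb E\phi(\theta)+\frac1k\mathbb E[\theta\cdot\nabla\phi(\theta)].\tag{7}$$
Let $\hat\theta(y)=\mathbb E[\theta|Y=y]$. Since $\nabla\log g_s(y)=\hat\theta(y)-y$, we have $\nabla d(\theta)=\theta-\mathbb E[\hat\theta|\theta]$. Applying (7) to $d$ gives
$$d_{\max}=I_U(s)+\frac1k\mathbb E\|\theta-\hat\theta\|^2\le I_U(s)+1.$$

Next apply (7) to the Gaussian likelihood at a fixed $y$. This gives
$$\frac{dQ_s}{dU_s}(y)=1+\frac1k\mathbb E[\theta\cdot Z\,|\,Y=y].$$
Hence $\chi^2(Q_s\|U_s)\le k^{-2}\mathbb E\|\theta\|^2=s/(k+2)$. Now (3) and $D\le\log(1+\chi^2)$ complete the proof of (5).

For (6), write $\theta=\sqrt s\,\omega$, so that $\|\omega\|^2\le k$. The I-MMSE identity [14] states that $\frac d{ds}I(\omega;Y)=\frac12\mathrm{mmse}(\omega|Y)$. The best linear estimate gives $\mathrm{mmse}\le k/(1+s)$. This proves the first inequality, and also $I_U(s)\le\frac k2\log(1+s)$.

For the ball, the maximum entropy property of the Gaussian gives
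$$\mathrm{mmse}(\omega|Y)\ge\frac k{2\pi e}e^{2h(\omega|Y)/k}=k\kappa_ke^{-2I_U(s)/k}\ge\frac{k\kappa_k}{1+s}.$$
Here $\kappa_k=k/\big(2e\,\Gamma(k/2+1)^{2/k}\big)$, which tends to $1$ by Stirling's formula. Integrating proves the second inequality. □

Theorem 1 follows from (5), since $I_S(s),I_U(s)\le R_n(B)$.

### B. The uniform prior on a sphere

Write $G_s(t)=D(P_\theta\|Q_s)$ for $\|\theta\|^2=kt$, so that $G_s(s)=I_S(s)$. The noncentral $\chi^2$ differentiation formula and the Bessel ratio bounds used below also appear in [7], [8].

*Lemma 5:* For $k\ge2$ and $0\le t\le s$,
$$\big|G_s(t)-I_S(s)-k\Psi(s,t)\big|\le(s-t)\frac{\sqrt{3ks}+2}{1+t}.$$
Moreover, $\log(dQ_t/dQ_s)$ is Lipschitz with constant $2\sqrt k(\sqrt s-\sqrt t)$.

**Proof** Let $\psi$ be the moment generating function of one coordinate of a uniform unit vector. The density of $Q_s$ is proportional to $e^{-\|y\|^2/2}\psi(\sqrt{ks}\,\|y\|)$. The function $h=\psi'/\psi$ is the Bessel ratio $I_\nu/I_{\nu-1}$, with $\nu=k/2$. Amos's bounds [15] (see also [7]) state that
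$$\frac z{\nu+\sqrt{\nu^2+z^2}}\le h(z)\le\frac z{\nu-\frac12+\sqrt{(\nu-\frac12)^2+z^2}}.\tag{8}$$

Write the negative log density of $Q_s$ as $F(\|y\|^2)$. With $z=k\sqrt{sv}$, we have $F'(kv)=\frac12-\frac{ks}2\frac{h(z)}z$. Put $p(v)=(1+\sqrt{1+4sv})/2$. By (8), $h(z)/z$ lies between $1/(kp)$ and $1/(kp-1)$. Since $kp\ge2$ and $p^2\ge sv$,
$$\Big|F'(kv)-\frac12+\frac s{2p(v)}\Big|\le\frac1{kv}.$$

Differentiating the noncentral $\chi^2$ density in its noncentrality and integrating by parts gives
$$G_s'(t)=k\,\mathbb EF'(kV),\qquad kV\sim\chi^2_{k+2}(kt).$$
Take $v=1+t$. Then $\mathbb E(V-v)^2\le6v/k$. If $M$ is Poisson with mean $kt/2$, then
$$\mathbb E\frac1V=\mathbb E\frac k{k+2M}\le\min\{1,1/t\}\le\frac2v.$$
Direct subtraction shows that
$$\Big|\frac s{2p(V)}-\frac s{2p(v)}\Big|\le\frac{\sqrt s\,|V-v|}{2v\sqrt V}.$$
The Cauchy-Schwarz inequality now gives
$$\Big|G_s'(t)-k\Big(\frac12-\frac s{2p(1+t)}\Big)\Big|\le\frac{\sqrt{3ks}+2}{1+t}.$$
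Integrating from $t$ to $s$ proves the first claim.

For the second, note that $0\le h\le1$ and $h'\ge0$. Bessel's equation gives $h'=1-h^2-(k-1)h/z$. The lower bound in (8) says that $h^2+kh/z\ge1$, so $h'\le h/z$. Thus, for each $r$, the map $a\mapsto a\,h(ar)$ has derivative in $[0,2]$. The radial derivative of $\log(dQ_t/dQ_s)$ is the difference of this map at $\sqrt{kt}$ and $\sqrt{ks}$. □

Fix a small $\eta>0$. In the rest of this section, $\gamma$ and $C$ are positive constants that depend only on $\eta$ and may change between occurrences. Define
$$t_\eta(s)=(1+s)e^{-2(1-\eta)\mathcal E(s)}-1.$$
By Proposition 1, for small $\eta$ this has a unique zero $s_\eta\in(3,s_0)$, and $s_\eta\to s_0$ as $\eta\to0$. We redefine $t_\eta(s)=0$ for $0<s\le s_\eta$.

On $[s_\eta,\infty)$, the ratio $t_\eta(s)/s$ increases strictly and continuously from $0$ to $1$, and
$$c(s,t_\eta(s))=(1-\eta)\mathcal E(s),\qquad\gamma\le s-t_\eta(s)\le C.\tag{9}$$

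*Lemma 6:* For $k\ge2$, $s>0$ and $t_\eta(s)\le t\le s$,
$$G_s(t)\le I_S(s)-(s-t)(\gamma\lambda-C).$$

**Proof** The derivative $\partial_xH$ is bounded below by a positive constant on compact sets. So for $s\ge s_\eta$,
$$H(1/s,c(s,t))\le H(1/s,(1-\eta)\mathcal E(s))\le1-\frac\gamma{1+s}.$$
For $s\le s_\eta$, monotonicity bounds the left side by $H(1/s_\eta,c(s_\eta,0))<1$. In both cases (2) gives $k\Psi(s,t)\le-\gamma\lambda(s-t)$.

Since $s-t\le C$, we have $1+s\le C(1+t)$. The error in Lemma 5 is therefore at most $C(s-t)\sqrt\lambda$, which is absorbed by adjusting the constants. □

### C. The horizon-free scheme

We embed the samples in continuous time, so that the test statistic has continuous paths. Let $\mathbf P_\mu$ be the law of a Brownian motion $(W_u)_{u\ge0}$ in $\mathbb R^k$ with drift $\mu$. Let $(\mathcal F_u)$ be its filtration, and put $X_i=W_i-W_{i-1}$.

Let $\mathbf Q$ be the mixture of $\mathbf P_\mu$ over the boundary of $B$. For $0\le j\le k$, put $\rho_j=1-j/k$, and let $\mathbf U_j$ be the mixture over the uniform prior on $B(\mathbf 0,\sqrt{\rho_jR})$. Set $\mathbf M=\sum_jw_j\mathbf U_j$, where the weights sum to one and $w_j\ge\frac1{(j+1)(j+2)}$.

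Let $L_u$ be the density of $\mathbf M$ with respect to $\mathbf Q$ on $\mathcal F_u$. It is a positive continuous $\mathbf Q$-martingale with mean one, and it depends only on $u$ and $\|W_u\|$. Put $u_0=ks_\eta/R$ and
$$b(u)=(1-2\eta)k\,\mathcal E(uR/k),\qquad\tau=\inf\{u\ge u_0:L_u\ge e^{b(u)}\}.$$
The threshold $b$ is positive and decreasing. Define
$$\ell_u=\frac12\Big(1+\frac{L_u}{L_{u\wedge\tau}}\Big).$$

By optional sampling, $\ell$ is a positive $\mathbf Q$-martingale with mean one. The laws of $(X_1,\ldots,X_n)$ under $\ell_n\,d\mathbf Q$ are therefore consistent and absolutely continuous. They define our compressor $q$. In words, it follows $\mathbf Q$ until $\tau$, and then mixes the conditional laws of $\mathbf Q$ and $\mathbf M$ with equal weights. By data processing,
$$R_n(\mu,q)\le G_s(t)-\mathbb E_\mu\log\ell_n.\tag{10}$$

Let $\bar{\mathbf P}_\mu$ be the average of $\mathbf P_\mu$ over rotations. Functionals of the process $\|W\|$, including $L$ and $\tau$, have the same law under $\mathbf P_\mu$ and $\bar{\mathbf P}_\mu$. The next lemma bounds the cost of waiting for the test.

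*Lemma 7:* Let $u_0\le m<n$, with $m$ real, and let $\Gamma$ be the density of $\bar{\mathbf P}_\mu$ with respect to $\mathbf Q$ on $\mathcal F_m$. Then
$$\mathbb E_\mu\log L_{\tau\wedge n}\le\log2+\mathbb E_\mu\max\{b(m),\log\Gamma\}.$$

**Proof** On $\{\tau>m\}$, continuity of $L$ and monotonicity of $b$ give $L_{\tau\wedge n}\le e^{b(m)}$. Hence
$$\mathbb E_\mu\frac{L_{\tau\wedge n}}{\max\{e^{b(m)},\Gamma\}}\le1+\mathbb E_\mu\frac{L_\tau1_{\{\tau\le m\}}}\Gamma=1+\mathbb E_{\mathbf Q}[L_\tau1_{\{\tau\le m\}}]\le2.$$
The claim follows from Jensen's inequality. □

**Proof of Theorem 2:** Choose $\eta$ with $2\eta\le\epsilon$ and $s_\eta\ge s_0-\epsilon$.

If $s\le s_\eta$, then $\ell_n=1$ and $\lambda\ge k/(1+s_0)$. For large $k$, (10) and Lemma 6 give $R_n(B,q)\le I_S(s)$. So $\Delta_n(q)=0$.

Now let $s>s_\eta$ and fix $\mu\in B$. We must show that $R_n(\mu,q)\le R_n(B)+Ce^{-b(n)}$. Since $b(n)\le C\lambda$, a bounded excess suffices whenever $\lambda$ is bounded.

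Put $\rho=\|\mu\|^2/R$. Let $s'\ge s_\eta$ solve $t_\eta(s')/s'=\rho$, and put $m=ks'/R$. If $\rho=1$, take $m=\infty$.

*Case 1: $n\le m$.* Here $t=\rho s\ge t_\eta(s)$, so Lemma 6 applies. We have $\ell_n\ge1/2$, and $\ell_n=1$ unless $\tau<n$. Thus
$$R_n(\mu,q)\le I_S(s)-(s-t)(\gamma\lambda-C)+\mathbf P_\mu(\tau<n).$$
This settles the case of bounded $\lambda$. For $\lambda$ above a suitable constant, it gives
$$R_n(\mu,q)\le I_S(s)-\gamma\lambda(s-t)+\mathbf P_\mu(\tau<n).\tag{11}$$

Ville's maximal inequality gives $\mathbf Q(\tau<n)\le e^{-b(n)}$. On $\mathcal F_n$, the divergence of $\bar{\mathbf P}_\mu$ from $\mathbf Q$ equals $D(Q_t\|Q_s)$, which is at most $C\lambda(s-t)$ by (4) and (9). The Donsker-Varadhan inequality, applied to $a1_{\{\tau<n\}}$ with $a>0$, yields
$$a\,\mathbf P_\mu(\tau<n)\le C\lambda(s-t)+e^{a-b(n)}.$$
Taking $a=C/\gamma$ and substituting in (11) gives $R_n(\mu,q)\le I_S(s)+Ce^{-b(n)}$.

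*Case 2: $n>m$.* Put
$$t'=\rho s'=t_\eta(s'),\qquad\lambda'=\frac k{1+s'},\qquad\beta=k\,c(s',t')=(1-\eta)k\mathcal E(s').$$
Since $\ell_n\ge L_n/(2L_{\tau\wedge n})$, inequality (10) gives
$$R_n(\mu,q)\le D_n(\mathbf P_\mu\|\mathbf M)+\mathbb E_\mu\log L_{\tau\wedge n}+\log2,\tag{12}$$
where $D_n$ denotes divergence on $\mathcal F_n$.

For the first term, take $j=\lfloor k(1-\rho)\rfloor$. Then $\rho\le\rho_j\le\rho+1/k$, and $j\le C\lambda'$ by (9). Since $c(s,\rho_js)$ is nondecreasing in $s$,
$$k\,c(s,\rho_js)\ge k\,c(s',\rho_js')\ge\beta-\frac{s'}{2(1+t')}\ge\beta-C.$$
Using $\mathbf M\ge w_j\mathbf U_j$ together with (5) and (6),
$$D_n(\mathbf P_\mu\|\mathbf M)\le I_U(\rho_js)+1+\log\frac1{w_j}\le I_U(s)-\kappa_k\beta+C(1+\sqrt{\lambda'}).\tag{13}$$

For the second term, we use Lemma 7, in which $\Gamma=(dQ_{t'}/dQ_{s'})(W_m/\sqrt m)$. By (3), (6), (9) and Lemma 6,
$$\mathbb E_\mu\log\Gamma=[G_{s'}(t')-I_S(s')]+[I_S(s')-I_S(t')]\le\beta-\gamma\lambda'+C.$$
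Also $b(m)=\beta-\eta k\mathcal E(s')\le\beta-\gamma\lambda'$. By Lemma 5 and the Gaussian Poincaré inequality, $\log\Gamma$ has variance at most $4k(\sqrt{s'}-\sqrt{t'})^2\le C\lambda'$. Therefore
$$\mathbb E_\mu\log L_{\tau\wedge n}\le\beta-\gamma\lambda'+C(1+\sqrt{\lambda'}).\tag{14}$$

Substitute (13) and (14) in (12). Since $\beta\le C\lambda'$ and $\kappa_k\to1$, for all large $k$ we obtain
$$R_n(\mu,q)\le I_U(s)-\gamma\lambda'+C\le R_n(B)-\gamma\lambda+C.$$
The excess is thus at most $C$, and it is nonpositive unless $\lambda$ is bounded. This completes the proof. □

## IV. Lower bound on the excess redundancy

We show that the minimax compressors for two nearby horizons assign very different probabilities to one event. A sequential compressor cannot agree with both.

Throughout this section, $s=NR/k\ge s_1$ and $\lambda\to\infty$. The constants $\gamma,C$ now depend only on $s_1$. Proposition 1 gives $t_*(s)\ge\gamma s$.

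Let $A_t=\{y:\|y\|^2\le k(1+t)\}$. Under $Q_u$, the variable $\|Y\|^2$ is $\chi_k^2(ku)$, so $Q_u(A_t)$ is nonincreasing in $u$. Chebyshev's inequality gives
$$Q_u(A_t)\ge1-\frac{4(1+u)}{k(t-u)^2}\qquad(u<t).\tag{15}$$
We also use the following consequence of data processing:
$$\log\frac1{Q(A)}\le\frac{D(P\|Q)+\log2}{P(A)}.\tag{16}$$

*Lemma 8:* Let $J=c+\Psi$. For $0\le t\le u$, we have $Q_u(A_t)\le e^{-kJ(u,t)}$ and
$$\frac{u-t}{2(1+2u)}\le\partial_uJ(u,t)\le\frac{u-t}{2(1+u)}.$$

**Proof** The Chernoff exponent per dimension is
$$\sup_{0<w\le1}\tfrac12\big[(1+t)(1-1/w)-\log w+u(1-w)\big].$$
It is attained where $w+uw^2=1+t$, and it vanishes at $t=u$. Its derivative in $t$ is
$$\frac12\Big(1-\frac1w\Big)=\frac12-\frac u{1+\sqrt{1+4u(1+t)}}-\frac1{2(1+t)}.$$
It therefore equals $J(u,t)$. Its derivative in $u$ is $(1-w)/2$, and the stated bounds follow from $u-t=(1-w)(1+u+uw)$. □

Let $\pi$ be a rotation invariant optimal prior for horizon $N$. Let $Q^*$ be its output law, and put $T=N\|\mu\|^2/k$. We next locate the interior mass of $\pi$.

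*Lemma 9:* For every fixed $\xi\in(0,1)$,
$$\pi(T\le s-\xi)\le e^{-k\mathcal E(s)+o(\lambda)},\tag{17}$$
$$\pi(T\le t_*(s)+\xi)\ge e^{-k\mathcal E(s)-o(\lambda)}.\tag{18}$$

**Proof** Fix a small $\eta$. Put $\omega=e^{-(1-2\eta)k\mathcal E(s)}$ and $Q'=(1-\omega)Q_s+\omega U_{t_\eta(s)}$.

For $t\le t_\eta(s)$, the bounds (5), (6) and (9) give
$$D(P_\theta\|Q')\le I_U(s)+1-[\kappa_k(1-\eta)-(1-2\eta)]k\mathcal E(s),$$
which is eventually at most $R_N(B)-1$. For $t\ge t_\eta(s)$, we eventually have $D(P_\theta\|Q')\le G_s(t)+2\omega$, and Lemma 6 applies. So eventually, throughout the ball,
$$D(P_\theta\|Q')\le R_N(B)+2\omega-1_{\{t\le s-\xi\}}.$$
The $\pi$-average of the left side is at least $R_N(B)$. Thus $\pi(T\le s-\xi)\le2\omega$. Since $\eta$ is arbitrary, (17) follows.

For (18), fix a small $\zeta>0$, and put $t_2=t_*(s)-\zeta$ and $t_3=t_2-\lambda^{-1/4}$. By (15), $Q_{t_3}(A_{t_2})\to1$. By (5), $R_N(B)\le I_S(s)+o(1)$. So (3) and (6) give
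$$D(Q_{t_3}\|Q^*)\le R_N(B)-I_S(t_3)\le k\,c(s,t_2)+o(\lambda).$$
Now (16) yields
$$Q^*(A_{t_2})\ge e^{-kc(s,t_2)-o(\lambda)},\qquad\text{where }\ kc(s,t_2)\le k\mathcal E(s)+C\zeta\lambda.\tag{19}$$

On the other hand, for any small $\xi'>0$, monotonicity gives
$$Q^*(A_{t_2})\le Q_{s-\xi'}(A_{t_2})+\pi(T\le s-\xi')\,Q_{t_*+\xi}(A_{t_2})+\pi(T\le t_*+\xi).$$
By (2) and the positivity of $\partial_xH$, we have $k\Psi(s,t_2)\ge\gamma\zeta\lambda$. Lemma 8 then bounds the first term by
$$\exp\big(-kc(s,t_2)-(\gamma\zeta-C\xi')\lambda\big).$$
Lemma 8 and (17) bound the second term by
$$\exp\big(-k\mathcal E(s)-\gamma\xi^2\lambda+o(\lambda)\big).$$

Take $\zeta$ small compared with $\xi^2$, and then $\xi'$ small compared with $\zeta$. Both terms are then negligible against (19). Hence $\pi(T\le t_*+\xi)\ge e^{-k\mathcal E(s)-C\zeta\lambda-o(\lambda)}$. Since $\zeta$ can be arbitrarily small, (18) follows. □

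**Proof of Theorem 3:** Decreasing $\delta$ only shrinks the set of horizons, so we may take it as small as we wish. Put $m=\lceil(1-\delta)N\rceil$, $\alpha=m/N$ and $s'=\alpha s$. Then $\alpha\to1-\delta$. For small $\delta$ we have $s'\ge(s_0+s_1)/2$, so Lemma 9 also applies at horizon $m$.

Let $A$ be the event that $m^{-1/2}\sum_{i\le m}X_i\in A_{t_*(s')}$. For $n\in\{m,N\}$, let $q_n^*$ be the Bayes mixture under the optimal prior for horizon $n$, and put $a_n=q_n^*(A)$.

We first bound $a_m$ from above. Note that $J(s',t_*(s'))=\mathcal E(s')$. For every small $\xi$, Lemma 8 and (17) give
$$a_m\le Q_{s'-\xi}(A_{t_*(s')})+e^{-k\mathcal E(s')+o(\lambda)}\le e^{-k\mathcal E(s')+C\xi\lambda+o(\lambda)}.$$
Since $\xi$ is arbitrary and $d\mathcal E/d\sigma\ge\gamma$,
$$a_m\le e^{-k\mathcal E(s)-\gamma\delta\lambda+o(\lambda)}.\tag{20}$$

To bound $a_N$ from below, put $t_4=\alpha(t_*(s)+\delta)$ and $t_5=t_*(s')-\delta$. By Proposition 1, $s-t_*(s)$ is bounded and Lipschitz in $1/s$, so $|t_4-t_5|\le C\delta$. Also $t_4\ge\gamma s$. Hence (4) gives $D(Q_{t_5}\|Q_{t_4})\le C\delta^2\lambda$.

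By (15), $Q_{t_5}(A_{t_*(s')})\to1$. Using (16), (18) and monotonicity,
$$a_N\ge\pi(T\le t_*(s)+\delta)\,Q_{t_4}(A_{t_*(s')})\ge e^{-k\mathcal E(s)-C\delta^2\lambda-o(\lambda)}.\tag{21}$$
For small $\delta$, (20) and (21) show that $a_m=o(a_N)$.

Now let $q$ be any sequential compressor. Averaging $R_n(\mu,q)$ over the optimal prior gives $R_n(B)+D(q_n^*\|q)$, where the divergence is on $n$ samples. Divergence dominates squared Hellinger distance, so
$$\Delta_n(q)\ge D(q_n^*\|q)\ge\big(\sqrt{a_n}-\sqrt{q(A)}\big)^2,\qquad n\in\{m,N\}.$$
By consistency, $q(A)$ is the same at both horizons. Therefore
$$\max\{\Delta_m(q),\Delta_N(q)\}\ge\tfrac14(\sqrt{a_N}-\sqrt{a_m})^2\ge e^{-k\mathcal E(s)-C\delta^2\lambda-o(\lambda)}.$$
Since $k\mathcal E(s)\ge\gamma\lambda$ and $\delta$ can be arbitrarily small, the theorem follows. □

### Comparison with earlier compressors

Fix $R$, and let $k\to\infty$ with $nR/k\to s>s_0$. By (5), $R_n(B)$ is within $o(1)$ of the mutual information of the sphere prior.

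- **The bound (1).** For fixed $r$, its leading term is $\frac k2\log(2(1+r)s)$. Its third summand bounds the logarithm of a covering number, so it is to be read with $2rs\ge1$. The leading term is then at least $\frac k2\log(1+2s)$, whereas $R_n(B)\le\frac k2\log(1+nR/k)$.
- **The sphere mixture.** By Lemma 5, its excess is at least $k\Psi(s,0)-o(k)$, which is $\Theta(n)$.
- **Mixing over horizons.** Applying the weights of [1] to the exact minimax compressors guarantees only an excess of $\log(n(n+1))$.
- **The Gaussian prior $\mathcal N(0,\frac RkI)$.** By (3), its excess is, up to $o(1)$, the divergence of the sphere output from the Gaussian output. Under these two laws $\|Y\|^2$ has the same mean and is asymptotically normal, with variance ratio $(1+2s)/(1+s)^2<1$. So the excess is bounded away from zero.

By contrast, $q_U$ has excess $\mathcal O(1/n)$, and the compressor of Theorem 2 has excess $e^{-\Omega(n)}$.

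## V. Conclusion

We sharpened the order optimal horizon-free bound of [1] to one that matches the exact minimax redundancy up to an exponentially small term when $k=\Theta(n)$, and we determined the best exponent. For fixed $R$, the cost of an unknown horizon vanishes precisely for horizons that are $o(k^2)$, and it never exceeds one nat. We have not determined its exact value for horizons of order $k^2$, or studied efficient implementation of the compressor in Theorem 2.

## REFERENCES

[1] N. P. Santhanam and M. Bakshi, "Universal compression of high dimensional Gaussian vectors with James-Stein shrinkage," *IEEE International Symposium on Information Theory*, 2023.

[2] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," *Advances in Neural Information Processing Systems*, vol. 17, 2004.

[3] X. Xu and F. Liang, "Asymptotic minimax risk of predictive density estimation for non-parametric regression," *Bernoulli*, vol. 16, no. 2, pp. 543–560, 2010.

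[4] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[5] B. Rassouli and B. Clerckx, "On the capacity of vector Gaussian channels with bounded inputs," *IEEE Transactions on Information Theory*, vol. 62, no. 12, pp. 6884–6903, 2016.

[6] A. Thangaraj, G. Kramer, and G. Böcherer, "Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels," *IEEE Transactions on Information Theory*, vol. 63, no. 7, pp. 4172–4182, 2017.

[7] A. Dytso, M. Al, H. V. Poor, and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," *IEEE Transactions on Information Theory*, vol. 65, no. 6, pp. 3907–3921, 2019.

[8] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "The capacity of the amplitude-constrained vector Gaussian channel," arXiv:2101.08643, 2021.

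[9] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *Journal of Statistical Planning and Inference*, vol. 41, pp. 37–60, 1994.

[10] K. Watanabe and T. Roos, "Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies," *Journal of Machine Learning Research*, vol. 16, pp. 2357–2375, 2015.

[11] T. van Erven, P. Grünwald, and S. de Rooij, "Catching up faster by switching sooner: A prequential solution to the AIC-BIC dilemma," arXiv:0807.1005, 2008.

[12] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indagationes Mathematicae (Proceedings)*, vol. 77, no. 2, pp. 101–115, 1974.

[13] D. Haussler, "A general minimax result for relative entropy," *IEEE Transactions on Information Theory*, vol. 43, no. 4, pp. 1276–1280, 1997.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, vol. 51, no. 4, pp. 1261–1282, 2005.

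[15] D. E. Amos, "Computation of modified Bessel functions and their ratios," *Mathematics of Computation*, vol. 28, no. 125, pp. 239–251, 1974.
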